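# LTL-Constrained Steady-State Policy Synthesis without Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steady-state constraint on a Markov decision process (MDP) bounds the time average of the probability of being in a set of states. Křetínský (2021) showed that such constraints can be combined with Linear Temporal Logic (LTL) and a long-run average reward, and solved in doubly exponential time. The probabilities themselves may still oscillate forever, because a formula can impose a rhythm. We ask when they can meet the constraints in the limit, without averaging. A linear programme extended by a clock decides this question, which turns out to be 3EXPTIME-complete. Hardness holds on a fixed MDP with four states, even if we only ask whether some policy satisfies the formula almost surely and has a convergent state distribution. With tolerance 0.02 in the constraints, triply exponentially many memory elements are sufficient and, in the worst case, necessary. In contrast, for prefix-independent formulae on MDP whose maximal end components are aperiodic, removing the average does not affect satisfiability.

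## 1 Introduction

**Steady-state synthesis.** An agent modelled by an MDP may have to fulfil a temporal task while dividing its time suitably among the states. Křetínský [2021] treats both requirements, together with a long-run average reward, by one linear programme over the product of the MDP and an automaton for the task. The problem is 2EXPTIME-complete, like LTL control of MDP alone.

**Averages and limits.** The steady state in this framework is a time average, and the system need never be close to it. Suppose that many agents are released together and follow the same policy independently. The probability of being at a charger at time $t$ is then the fraction of the fleet charging at time $t$. An average of one half allows the whole fleet to charge at every second step.

Without a temporal task, such oscillation can be avoided whenever the end components of the MDP that are maximal are also aperiodic. A formula, however, can create periods that the MDP does not have, and it can create different periods on different runs. So we ask: *when does an LTL task allow the system to settle?*

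**Our contribution.** We call a steady-state constraint *pointwise* satisfied if it holds for the limit points of the probabilities themselves. Our results are as follows.

- Pointwise satisfiability is characterized by Křetínský's programme on the MDP extended with a suitable clock (Theorem 1). No clock is needed if the formula is prefix-independent and the maximal end components of the MDP are aperiodic.
- Pointwise satisfiability is 3EXPTIME-complete. So is the mere existence of a limit distribution under an LTL constraint. Both lower bounds hold on one strongly connected, aperiodic MDP with four states (Theorem 2). Hence no doubly exponential algorithm exists.
- The difficulty survives a constant tolerance $\delta$. For every $\delta<1/2$, separating satisfiable instances from those that are not even $\delta$-satisfiable is co-2NEXPTIME-hard (Theorem 3).
- Triply exponentially many memory elements suffice to $\delta$-satisfy a satisfiable instance, for every $\delta>0$. For $\delta\le0.02$ they can be necessary, even with stochastic updates (Theorem 4). With averaging, doubly exponentially many suffice.

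### 1.1 Related Work

*Steady-state control* was studied for ergodic MDP by Akshay et al. [2013], and combined with rewards by Velasquez [2019] and Atia et al. [2020]. LTL constraints were added by Křetínský [2021], the closest work to this one, and for deterministic controllers by Velasquez et al. [2021]. Both papers constrain long-run frequencies. Our policies refine the two-phase construction for multiple long-run averages [Brázdil et al., 2014; Chatterjee et al., 2017].

*Unaveraged probabilities* appear when MDP are viewed as transformers of distributions. Whether the probability of a set can be made to tend to 1 is decidable in polynomial time [Doyen et al., 2019]. Whether its limit inferior can be made positive is coNP-complete [Doyen and van den Bogaard, 2022]. Both papers use products with a modular counter. Akshay et al. [2018] study keeping the distribution inside a polytope. We know of no earlier treatment of unaveraged limits under an LTL constraint.

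*The lower bounds* borrow several ideas. Describing exponential-space computations in LTL with random spot checks goes back to Courcoubetis and Yannakakis [1995]. Reading a time as a vector of residues is due to Stockmeyer and Meyer [1973]. The piecewise linear simulation of stacks follows Siegelmann and Sontag [1995], and Balaji et al. [2019] store stacks in numbers to show that finite-horizon MDP optimization is EXPTIME-complete. We also use complementary slackness and the one-time pad.

## 2 Preliminaries

### 2.1 Basic Definitions

We write $[\cdot]$ for the indicator of a condition and $x^+=\max(0,x)$, taken coordinatewise for vectors. Hardness refers to polynomial-time reductions.

**Markov decision processes.** An MDP $\mathcal G=(S,A,\mathit{Act},P,\hat s,\nu)$ has finite sets of states and actions, rational transition probabilities $P(a)(s)$, an initial state $\hat s$ and a labelling $\nu:S\to2^{Ap}$. Each action belongs to the non-empty set $\mathit{Act}(s)$ of exactly one state. The state and action at time $t=0,1,\dots$ are $S_t$ and $A_t$.

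**Policies.** A policy $\sigma$ maps histories to distributions over enabled actions and induces a measure $\mathbb P^\sigma$ on runs. We may describe a policy using private random choices, since conditioning on the history gives an ordinary policy with the same measure. A *finite-memory* policy has $M<\infty$ memory elements, and both its moves and its memory updates may be random. It induces a Markov chain with at most $M|A|$ locations.

**End components.** An end component is a strongly connected sub-MDP closed under its actions. A maximal one is a *MEC*. Its *period* $e$ is the greatest common divisor of the lengths of its closed paths, and it is *aperiodic* if $e=1$. Its states split into *cyclic classes* $C_i$, $i\in\mathbb Z_e$, and each of its actions leads from some $C_i$ to $C_{i+1}$. At each of its states, all large multiples of $e$ are lengths of closed paths.

### 2.2 Specifications

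**LTL.** Formulae use the operators $\mathbf X,\mathbf U,\mathbf G$ with their usual meaning. A formula is *prefix-independent* if adding or removing a finite prefix never changes its truth value.

Let $\mathcal A$ be the limit-deterministic Büchi automaton for $\varphi$ of Sickert et al. [2016]. It is computable in doubly exponential time, and we denote its state set by $Q$. In the product $\mathcal G\times\mathcal A$, the policy also chooses the transitions of $\mathcal A$. A MEC of the product is *accepting* if it contains an accepting state. A run that visits accepting states infinitely often projects to a run satisfying $\varphi$.

**Steady-state constraints.** For a proposition $p$, let
$$\pi^\sigma_t(p)=\mathbb P^\sigma[p\in\nu(S_t)].$$
A policy satisfies a constraint $(p,\ell,u)$ *pointwise* if
$$\ell\le\liminf_{t\to\infty}\pi^\sigma_t(p)\quad\text{and}\quad\limsup_{t\to\infty}\pi^\sigma_t(p)\le u.$$
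It satisfies the constraint *on average* if the same holds for $\frac1T\sum_{t<T}\pi^\sigma_t(p)$. The latter is the semantics of Křetínský [2021]. A policy *has a steady state* if the distribution of $S_t$ converges.

**Long-run specifications.** A long-run specification $\mathfrak{LR}=((\varphi,\theta),\mathcal S,(r,R))$ requires that

- $\mathbb P^\sigma[\models\varphi]\ge\theta$,
- all constraints in the finite set $\mathcal S$ hold, and
- $\mathbb E^\sigma[\liminf_T\frac1T\sum_{t<T}r(A_t)]\ge R$ for the reward $r:A\to\mathbb Q$.

It is satisfied pointwise or on average according to how $\mathcal S$ is read. It is *$\delta$-satisfied* if it holds with $\ell-\delta$, $u+\delta$ and $R-\delta$ in place of $\ell$, $u$ and $R$. The threshold $\theta$ is not relaxed.

## 3 Problem Statement and Examples

We study three tasks.

> **Pointwise satisfiability.** Given $\mathcal G$ and $\mathfrak{LR}$, does some policy satisfy $\mathfrak{LR}$ pointwise?
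>
> **Existence of a steady state.** Given $\mathcal G$, $\varphi$ and $\theta$, does some policy with $\mathbb P^\sigma[\models\varphi]\ge\theta$ have a steady state?
>
> **Finite-memory synthesis.** Given a pointwise satisfiable instance and $\delta>0$, find a finite-memory policy that $\delta$-satisfies it pointwise.

All examples and lower bounds use the following MDP $\mathcal G_4$. In each step the agent writes a bit, and then a fair coin is tossed. The states are the pairs $(w,c)\in\{0,1\}^2$, and the initial state is $(0,0)$. Writing $b$ leads to $(b,0)$ or $(b,1)$ with probability $1/2$ each. The propositions $w$ and $c$ hold when the respective bit is 1.

This MDP is a single aperiodic MEC. A policy has a steady state iff $\pi_t(w)$ converges, and the steady state is uniform iff the limit is $1/2$.

**Example 1.** The formula $\psi=\mathbf G(w\leftrightarrow\mathbf X\neg w)$ forces $\pi_t(w)=[t\text{ odd}]$. The constraint $(w,\frac12,\frac12)$ holds on average, but there is no steady state. Under $\mathbf X\psi$, the agent can choose its first bit at random, and the steady state is uniform. Thus the answer depends on the phase in which the recurrent behaviour begins. △

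**Example 2.** Require $\mathbf X(c\to(w\wedge\psi))$ almost surely. If the first coin shows 1, the agent must write 1 exactly at odd times. Otherwise it is free. Hence $\pi_t(w)\ge\frac12$ at odd times and $\pi_t(w)\le\frac12$ at even times. A steady state exists, but only if the free runs asymptotically adopt the opposite rhythm. So a policy may have to track the period of a MEC that its own run never enters. △

## 4 Pointwise Steady-State Policy Synthesis

We recall the programme of Křetínský [2021]. It has non-negative variables $y_a,y_s,x_a$ for the actions and states of $\mathcal G\times\mathcal A$. Write $x_s=\sum_{a\in\mathit{Act}(s)}x_a$. The constraints are:

1. $[s\text{ is initial}]+\sum_ay_aP(a)(s)=\sum_{a\in\mathit{Act}(s)}y_a+y_s$ for every state $s$;
2. $\sum_{s\text{ in a MEC}}y_s=1$;
3. $\sum_{s\in C}y_s=\sum_{a\in C}x_a$ for every MEC $C$;
4. $\sum_ax_aP(a)(s)=x_s$ for every state $s$;
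5. $\sum_{a\text{ outside accepting MECs}}x_a\le1-\theta$;
6. $\ell\le\sum_{s:\,p\in\nu(s)}x_s\le u$ for every $(p,\ell,u)\in\mathcal S$;
7. $\sum_ax_ar(a)\ge R$.

**Lemma 1** ([Křetínský, 2021, Theorem 1]). *Some policy satisfies $\mathfrak{LR}$ on average iff Constraints 1–7 have a solution.*

For $D\ge1$, extend each state of $\mathcal G$ by a *clock* holding the time modulo $D$. Let the proposition $p^{(j)}$ hold when $p$ holds and the clock shows $j$. Replace each $(p,\ell,u)\in\mathcal S$ by the $D$ constraints $(p^{(j)},\ell/D,u/D)$. We denote Constraints 1–7 for this instance by $L_D$.

**Theorem 1** (Linear programme for pointwise satisfaction). *Suppose that either*

*(i) $D$ is a common multiple of the periods of the MECs of $\mathcal G\times\mathcal A$, or*

*(ii) $\varphi$ is prefix-independent and $D$ is a common multiple of the periods of the MECs of $\mathcal G$.*

*Then $\mathfrak{LR}$ is pointwise satisfiable iff $L_D$ has a solution. In case (i), a solution yields, for every $\delta>0$, a policy with at most $2|Q|D$ memory elements that $\delta$-satisfies $\mathfrak{LR}$ pointwise.*

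*Proof sketch.* A pointwise constraint holds on average along each residue class, so Lemma 1 gives a solution. For the converse, in case (i) every MEC of the clocked product has period exactly $D$, so the clock accounts for all oscillation. In case (ii), a detour of random length removes the remaining oscillation without affecting $\varphi$. Appendix A gives the full proof. ∎

**Corollary 1.** *Pointwise satisfiability and existence of a steady state are in 3EXPTIME, and in 2EXPTIME for prefix-independent formulae. If $\varphi$ is prefix-independent and all MECs of $\mathcal G$ are aperiodic, then $\mathfrak{LR}$ is satisfiable pointwise iff it is satisfiable on average.*

*Proof.* The periods of the MECs sum to at most the number of states. So we can take $D\le2^{|S||Q|}$ in case (i) and $D\le2^{|S|}$ in case (ii). The programme $L_D$ is solvable in time polynomial in $D$, the size of $\mathcal A$ and the size of the input.

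For existence, give each state $s$ of $\mathcal G$ its own proposition $p_s$ and use the constraints $(p_s,z_s,z_s)$. The numbers $z_s$ occur linearly in $L_D$, so they can be treated as variables. For the last claim, take $D=1$. ∎

## 5 Complexity

Call a formula over $\{w,c\}$ *steady* if some policy of $\mathcal G_4$ satisfies it almost surely and has the uniform steady state.

All three lower bounds make the agent simulate a much larger MDP. A family $(\mathcal H_v)_{v\in\{0,1\}^*}$ of MDP with one proposition $p$ is *succinct* if it has the following description:

- States $s$, action codes $\alpha$ and random strings $\beta$ are bit strings of a common length $2^{\mathrm{poly}(|v|)}$.
- An algorithm using space $2^{\mathrm{poly}(|v|)}$ computes the initial state, the label of a given state, and a successor of $s$ given $\alpha$ and $\beta$.
- Playing $\alpha$ in $s$ leads to this successor for a uniformly random $\beta$.

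**Lemma 2.** *For every succinct family, one can compute from $v$ in polynomial time a formula $\varphi_v$ over $\{w,c\}$ with the following properties.*

*(a) If some policy $\tau$ of $\mathcal H_v$ has $\pi^\tau_t(p)\to\frac12$, then $\varphi_v$ is steady.*

*(b) If a policy $\sigma$ of $\mathcal G_4$ satisfies $\varphi_v$ almost surely, then $\pi^\sigma_t(w)=\frac12$ for infinitely many $t$, and some policy $\tau$ of $\mathcal H_v$ has $\liminf_t\pi^\tau_t(p)\ge\liminf_t\pi^\sigma_t(w)$.*

*(c) If this $\sigma$ has $M$ memory elements, then the state sequence under $\tau$ is distributed as the image, location by location, of a Markov chain with at most $M\cdot2^{2^{\mathrm{poly}(|v|)}}$ locations.*

The proof is in Appendix B. The agent has to write out the simulation, masking each bit with the preceding coin. The formula can remove the mask, while the distribution of a masked bit is uniform. Only the label of the simulated state is written unmasked.

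**Theorem 2.** *Pointwise satisfiability and existence of a steady state are 3EXPTIME-complete. Hardness holds for $\mathcal G_4$ and $\theta=1$. For satisfiability, it holds with zero rewards and the single constraint $(w,\frac12,1)$.*

*Proof sketch.* One pointwise constraint can test different linear inequalities at different times. Primal and dual inequalities together force their solutions to follow a two-stack machine, whose stacks are stored in the digits of probabilities. Doubly exponentially many cycles restart the machine whenever they align, which leaves it triply exponential time. The resulting MDP is succinct, so Lemma 2 applies. Appendix C gives the full proof. ∎

This reduction uses very precise probabilities. The next two results have constant gaps.

**Theorem 3.** *It is co-2NEXPTIME-hard to distinguish steady formulae from formulae for which every policy of $\mathcal G_4$ that satisfies them almost surely has $\liminf_t\pi_t(w)=0$.*

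*Proof.* We use the scaled-up PCP theorem [Babai et al., 1991; Arora et al., 1998; see Arora and Barak, 2009, Ch. 11]. It says that every language in NEXPTIME has a randomized polynomial-time verifier that reads a constant number of non-adaptively chosen bits of a proof. For a member, some proof is always accepted. For a non-member, every proof is rejected with probability at least $1/2$. By padding, every $L\in$ 2NEXPTIME has such a verifier running in exponential time.

Let $q_i$ be the $i$-th prime. Let time $t$ stand for the proof whose $i$-th bit is $[q_i\text{ divides }t]$. By the Chinese remainder theorem, every proof occurs at infinitely many times.

In its first step, $\mathcal H_v$ draws the verifier's random string. From then on its state holds this string and the residues of $t$ modulo the primes of the queried positions. The state is labelled $p$ if the verifier rejects. In each step the policy may also *mute*, which removes the label from the next state and has no other effect. The prime $q_i$ can be found by trial division in space $O(\log i)$, so the family is succinct.

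If $v\notin L$, then without muting $\pi_t(p)\ge\frac12$ for all $t\ge1$. Muting independently with a suitable time-dependent probability gives exactly $\frac12$, so $\varphi_v$ is steady by Lemma 2(a). If $v\in L$, every policy has $\pi_t(p)=0$ infinitely often, and Lemma 2(b) gives the second alternative. ∎

**Theorem 4.** *There are steady formulae $\varphi_n$ of size polynomial in $n$ with the following property for all large $n$. Every finite-memory policy of $\mathcal G_4$ that satisfies $\varphi_n$ almost surely and has $\liminf_t\pi_t(w)\ge0.48$ uses at least $2^{2^{2^n}}$ memory elements.*

*Proof sketch.* To cancel the oscillation on the other runs, the agent must enter a cycle at a time divisible by its length. The length is a random prime, revealed only on entry. Times divisible by most of these primes are very sparse, and the hitting time of a small Markov chain cannot concentrate on so sparse a set. Appendix D gives the full proof. ∎

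## 6 Discussion

Averaging saves a full exponential in LTL-constrained steady-state synthesis, both in running time and in the number of memory elements. The clocked programme nevertheless keeps useful features of the original.

- *Optimization.* The thresholds $R$ and $\theta$ occur linearly in $L_D$. Either can therefore be maximized under pointwise constraints, and the optimum is attained.
- *Small periods.* The overhead over the averaged problem is polynomial in $D$. Since $D$ can be computed from the MECs in advance, the easy instances can be recognized.

We have not determined the exact complexity of the gap problem in Theorem 3. It lies between co-2NEXPTIME and 3EXPTIME.

## References

- S. Akshay, N. Bertrand, S. Haddad, L. Hélouët. The steady-state control problem for Markov decision processes. QEST, 2013.
- S. Akshay, B. Genest, N. Vyas. Distribution-based objectives for Markov decision processes. LICS, 2018.
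- S. Arora, B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- G. Atia, A. Beckus, I. Alkhouri, A. Velasquez. Steady-state policy synthesis in multichain Markov decision processes. IJCAI, 2020.
- L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.
- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP, 2019.
- T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, A. Kučera. Markov decision processes with multiple long-run average objectives. *LMCS*, 2014.
- K. Chatterjee, Z. Křetínská, J. Křetínský. Unifying two views on multiple mean-payoff objectives in Markov decision processes. *LMCS*, 2017.
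- C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 1995.
- L. Doyen, T. Massart, M. Shirmohammadi. The complexity of synchronizing Markov decision processes. *JCSS*, 2019.
- L. Doyen, M. van den Bogaard. Bounds for synchronizing Markov decision processes. arXiv:2204.12814, 2022.
- J. Křetínský. LTL-constrained steady-state policy synthesis. IJCAI, 2021.
- M. Nair. On Chebyshev-type inequalities for primes. *Amer. Math. Monthly*, 1982.
- S. Sickert, J. Esparza, S. Jaax, J. Křetínský. Limit-deterministic Büchi automata for linear temporal logic. CAV, 2016.
- H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *JCSS*, 1995.
- L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC, 1973.
- A. Velasquez. Steady-state policy synthesis for verifiable control. IJCAI, 2019.
- A. Velasquez, I. Alkhouri, A. Beckus, A. Trivedi, G. Atia. Controller synthesis for omega-regular and steady-state specifications. arXiv:2106.02951, 2021.

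# Appendix

## A Proof of Theorem 1

**Lemma 3.** *Let $C$ be a MEC of period $e$, and let $x$ be a probability vector on its actions that satisfies Constraint 4. There is a policy staying in $C$ such that, from any start in a cyclic class $C_i$:*

*(a) $\mathbb P[S_t=s]-e\,x_s\,[s\in C_{i+t}]\to0$ for each state $s$ of $C$;*

*(b) almost surely, every state of $C$ is visited infinitely often and every action $a$ has limit frequency $x_a$.*

*If $x$ has full support, the policy can be chosen memoryless.*

*Proof.* If $x$ has full support, play $a$ in $s$ with probability $x_a/x_s$. The resulting chain is irreducible, with period $e$ and stationary distribution $(x_s)$. Claims (a) and (b) are the convergence and ergodic theorems for such chains.

In general, let $x^\circ$ be the stationary action distribution of the uniform policy on $C$. Put $x^k=(1-\frac1k)x+\frac1kx^\circ$, and let $\sigma_k$ be the memoryless policy for $x^k$. Let $\mu^k_i$ be the distribution $s\mapsto e\,x^k_s\,[s\in C_i]$. One step of $\sigma_k$ maps $\mu^k_i$ to $\mu^k_{i+1}$. All distances below are in the $\ell_1$ norm.

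Choose $M_k$ so that, under $\sigma_k$ from any start, the following holds with probability at least $1-2^{-k}$: all states are visited within $M_k$ steps, and the action frequencies of every prefix of length at least $M_k$ are within $1/k$ of $x^k$. Choose $N_k\ge M_k+kM_{k+1}$ so that $N_k$ steps of $\sigma_k$ from any state of any $C_i$ give a distribution within $1/k$ of $\mu^k_{i+N_k}$. In stage $k=1,2,\dots$, play $\sigma_k$ for $N_k$ steps.

Stochastic matrices do not increase distances. Throughout stage $k+1$, the state distribution is therefore within $1/k+\max_j\|\mu^k_j-\mu^{k+1}_j\|$ of $\mu^{k+1}_{i+t}$. Since $x^k\to x$, this proves (a).

By the Borel–Cantelli lemma, almost surely all but finitely many stages have the property defining $M_k$. Then all states recur, and the frequencies within complete stages tend to $x$. An unfinished stage $k+1$ either has length at least $M_{k+1}$, in which case its frequencies are also close to $x$, or is shorter than $N_k/k$ and hence negligible. This proves (b). ∎

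**Necessity.** If $(p,\ell,u)$ holds pointwise, then each $(p^{(j)},\ell/D,u/D)$ holds on average. Lemma 1, applied to the clocked MDP, gives a solution of $L_D$.

**The policy.** Conversely, fix a solution. We describe a policy on the clocked product. It is executed on $\mathcal G$ by keeping the automaton state and the clock in memory.

Let $n_s=y_s+\sum_{a\in\mathit{Act}(s)}y_a$. In state $s$, play $a$ with probability $y_a/n_s$ and *switch* with probability $y_s/n_s$. By Constraint 1, states with $n_s=0$ are not reached. The expected numbers of visits up to the switch form the least non-negative solution of the flow equations of this policy. By Constraint 1, $(n_s)$ is also a solution, so it bounds them. Hence the switch happens almost surely, and it happens in $s$ with probability at most $y_s$. Summing Constraint 1 gives $\sum_sy_s=1$, so this probability equals $y_s$.

By Constraints 2 and 3, the switch takes place in a MEC, and in MEC $C$ with probability $m_C=\sum_{a\in C}x_a$. A solution of Constraint 4 is a stationary flow, so it vanishes outside the MECs and restricts to a solution on each of them. After switching in $C$, play the policy of Lemma 3 for $x|_C/m_C$. In case (ii), this is preceded by a detour described below.

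By Lemma 3(b) and Constraints 5 and 7, the requirements on $\varphi$ and the reward hold. We show that, conditioned on any time and place of switching in $C$, each $s\in C$ satisfies
$$\mathbb P[S_t=s]-\frac{D\,x_s}{m_C}\,[\text{the clock of }s\text{ shows }t\bmod D]\to0.\tag{$*$}$$
By dominated convergence and Constraint 6 of $L_D$, this gives pointwise satisfaction of $\mathcal S$. Let $e$ be the period of $C$. It is a multiple of $D$, since closed paths restore the clock.

**Case (i).** Forgetting the clock maps $C$ into a MEC $C'$ of $\mathcal G\times\mathcal A$. Take a state of $C$. The clocked states reachable from it by actions of $C'$ form an end component, because any path in $C'$ can be closed and then repeated $D$ times. This end component lies in $C$ by maximality. The period of $C'$ divides $D$, so $C$ has closed paths of every large length divisible by $D$. Thus $e=D$, the cyclic classes are given by the clock, and $(*)$ is Lemma 3(a).

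**Case (ii).** At the switch, the current state $s_0$ of $\mathcal G$ lies in a MEC $C'$ of $\mathcal G$. Draw $\kappa$ uniformly from $\{0,\dots,e/D-1\}$ and freeze the automaton and the clock. Play the actions of $C'$ uniformly until the run is at $s_0$ and the time since the switch is $\kappa D$ modulo $e$. Then resume.

The detour ends almost surely. Indeed, the walk on $C'\times\mathbb Z_e$ can return to $(s_0,0)$ from every reachable location, by closing and repeating the path. It can also reach $(s_0,\kappa D)$, because the period of $C'$ divides $D$.

The actual run shares a suffix with the run seen by the automaton, so neither $\varphi$ nor the reward is affected. The length of the detour is divisible by $D$, so the clock remains correct. As $\kappa$ varies, the cyclic class occupied at time $t$ after the detour ranges over the $e/D$ classes with clock $t\bmod D$. Averaging Lemma 3(a) over $\kappa$, with dominated convergence over the length of the detour, gives $(*)$.

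**Finite memory.** In case (i), replace each $x|_C/m_C$ by its perturbation $x^k$ from the proof of Lemma 3, and use the memoryless policy for it. The probability of $\varphi$ remains at least $\theta$. For large $k$, the limits and the reward change by at most $\delta$. The memory holds the automaton state, the clock and one bit recording the switch. ∎

## B Proof of Lemma 2

**A machine for $\mathcal H_v$.** We fix a deterministic one-tape Turing machine, depending only on the family. In each step it receives a *control bit* and a *random bit*, and its state includes an *output bit*.

On input $v$, it marks a work zone of exponential length and computes the initial state $s_0$ of $\mathcal H_v$ and its label, ignoring the bits received. It then works in rounds. Round $i$ begins with $s_i$ on the tape, and the output bit equals the label of $s_i$ throughout the round. The machine copies control bits to form $\alpha_i$, then copies random bits to form $\beta_i$, and computes $s_{i+1}$ and its label.

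All rounds are made equally long. Each elementary operation is executed during one full sweep of the work zone, and a counter on a separate track ends the round after a fixed, sufficiently large number of sweeps.

Choose $n=\mathrm{poly}(|v|)$ so that the head stays in cells $1,\dots,N-1$, where $N=2^n$. Cell 0 holds $\#$. The symbol of the scanned cell includes the state of the machine.

**Encoding.** For a run $(w_t,c_t)_t$ of $\mathcal G_4$, put $d_t=c_t\oplus w_{t+1}$. The agent sees $c_t$ before writing $w_{t+1}$, so it controls $d_t$. The formula $d=\neg(c\leftrightarrow\mathbf Xw)$ expresses this bit. From time 1 on, the bits $d_t$ are to form *blocks*
$$1\,1\,0\;f_1\,0\;f_2\,0\;\cdots\;f_m\,0\;0$$
of length $B=2m+4$. The fields $f_2,\dots,f_m$ hold an $n$-bit address, a cell symbol and a control bit. A block has three further attributes:

- Its *output* is the bit $w_{t+1}$, where $t$ is the position of $f_1$. The value of $f_1$ itself is ignored.
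- Its *random bit* is the coin at its second-last position.
- Its *marker* is the coin at its last position.

The last two are tossed after all fields of the block have been fixed. In this format, $\mathit{blk}=d\wedge\mathbf Xd$ holds exactly at the starts of blocks. At such a position, every field and attribute is a Boolean combination of formulae $\mathbf X^iw$ and $\mathbf X^ic$ with $i\le B$.

A *configuration* consists of $N$ consecutive blocks with addresses $0,\dots,N-1$. Let $\mathit{cfg}$ say that a block with address 0 starts here. The machine receives the control bit and the random bit of the block containing its head.

**The formula.** Let $\varphi_v=\mathbf X(\Phi_1\wedge\Phi_2)$, where $\Phi_1$ states the following:

- the run has the block format, and the addresses count modulo $N$ from 0;
- address 0 always holds $\#$, and the first configuration is the initial one for $v$;
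- adjacent blocks of one configuration have the same output;
- the output of a block containing the head is the machine's output bit.

Each condition compares bits at polynomial distance, except that the blank part of the first configuration needs one $\mathbf U$ ending at $\mathit{cfg}$. So $\Phi_1$ has polynomial size.

The *content* of a block is its symbol, control bit and random bit. The next symbol at a non-zero address is a fixed function $F$ of the contents of the block at that address and its two neighbours. Define
$$\begin{aligned}
\mathit{mk}&=\mathit{blk}\wedge\mathbf X^{B-1}c,\\
\mathit{last}&=\mathit{mk}\wedge\mathbf X(\neg\mathit{mk}\ \mathbf U\ \mathit{cfg}),\\
\langle\chi\rangle&=\mathbf X\bigl(\neg\mathit{cfg}\ \mathbf U\ (\mathit{cfg}\wedge((\mathbf X\neg\mathit{cfg})\ \mathbf U\ (\mathit{last}\wedge\chi)))\bigr).
\end{aligned}$$
Thus $\langle\chi\rangle$ says that the next configuration has a marked block and that its last marked block satisfies $\chi$. With $\mathit{adr}_i$ denoting the address bits, put
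$$\mathit{same}=\neg\mathit{cfg}\wedge\langle\mathit{true}\rangle\wedge\bigwedge_{i=1}^n(\mathit{adr}_i\leftrightarrow\langle\mathit{adr}_i\rangle).$$
Finally, $\Phi_2$ is the conjunction, over all triples of contents $\gamma_1,\gamma_2,\gamma_3$, of
$$\mathbf G\Bigl(\mathit{blk}\wedge\gamma_1\wedge\mathbf X^B(\gamma_2\wedge\mathit{same})\wedge\mathbf X^{2B}\gamma_3\ \to\ \mathbf X^B\langle\text{the symbol is }F(\gamma_1,\gamma_2,\gamma_3)\rangle\Bigr).$$

Every run that encodes a correct computation satisfies $\varphi_v$. Conversely, let $\sigma$ satisfy $\varphi_v$ almost surely. Suppose that, with positive probability, a given block has a symbol other than the one prescribed by $F$. This event is determined before the marker of the block is tossed. Conditioned on it, the block is the last marked one in its configuration with probability at least $2^{-N}$. In that case $\varphi_v$ fails, a contradiction. So the computation is almost surely correct.

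**Proof of (a).** Let the agent write a correct computation. It draws each $\alpha_i$ according to $\tau$ by private random choices and sets unused control bits to 0. Outside the field $f_1$, the bit $d_t$ depends only on private choices and on coins tossed before time $t$. Therefore $w_{t+1}=d_t\oplus c_t$ is a fair bit. The rounds occupy fixed time intervals, and each output written in round $i$ equals 1 with probability $\pi^\tau_i(p)$. Hence $\pi_t(w)\to\frac12$.

**Proof of (b).** At the start $t$ of each block, $w_{t+1}=1\oplus c_t$ almost surely, so $\pi^\sigma_{t+1}(w)=\frac12$.

The bits of $\beta_i$ are coins tossed after $\alpha_i$ has been fixed, and the position of each is determined before it is tossed. So $\beta_i$ is uniform given $s_0\alpha_0\cdots s_i\alpha_i$. Let $\tau$ play the conditional distribution of $\alpha_i$ given $s_0\alpha_0\cdots s_i$. It reproduces the law of the simulated run. Selecting one output in each round exhibits $(\pi^\tau_i(p))_i$ as a subsequence of $(\pi^\sigma_t(w))_t$, which gives the inequality.

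**Proof of (c).** The chain induced by $\sigma$ has at most $8M$ locations. Extend it by a record of the last $NB+1$ states of $\mathcal G_4$. Observe it once per round, just after the first configuration of the round has been written. Since rounds are equally long, this is a time-homogeneous Markov chain. It has at most $8M\cdot4^{NB+1}$ locations, and its $i$-th location determines $s_i$. ∎

## C Proof of Theorem 2

The upper bounds are in Corollary 1. For hardness, fix $L\in$ 3EXPTIME and an input $v$.

A two-stack machine has two infinite stacks of bits, initially filled with zeros. Its state and the two top bits determine the next state and one operation on each stack: push 0, push 1, pop or keep. In polynomial time we build such a machine $K$ that pushes $v$ and then simulates a Turing machine for $L$. If $v\in L$, it runs forever without entering the state $\mathit{rej}$. If $v\notin L$, it enters $\mathit{rej}$ after a positive and at most triply exponential number of steps.

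**Step 1: a piecewise linear recurrence.** Represent a stack $\beta_1\beta_2\cdots$, top first, by the number $\sum_i2\beta_i3^{-i}\in[0,1]$. We compute one step of $K$ in three layers.

Layer 0 holds the stack values $s_1,s_2$ and an indicator $b_q$ for each state $q$. Below, every constant stands for the corresponding multiple of $\sum_qb_q$, so that all forms are linear.

Layer 1 holds a copy of layer 0 and the values $(3s_j-1)^+$ and $(3s_j-2)^+$. Their difference is the top bit of stack $j$. For a triple $\omega=(q,\beta^1,\beta^2)$, let $h_\omega$ count the components of $\omega$ that differ from the current state and top bits. This is a linear form in layer 1.

Layer 2 holds, for all $\omega$ and $j$, the values
$$(1-h_\omega)^+\qquad\text{and}\qquad(o_{\omega,j}-3h_\omega)^+.$$
Here $o_{\omega,j}$ is $(s_j+2\beta)/3$ if $\omega$ pushes $\beta$ on stack $j$, is $3s_j-2\beta^j$ if it pops, and is $s_j$ otherwise. Since $o_{\omega,j}\le3$, the displayed values vanish unless $\omega$ is the current triple. For that triple they are 1 and the new stack value. The next layer 0 therefore consists of sums of entries of layer 2.

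Placing the layers side by side gives an $m\times m$ matrix $W$ and a unit vector $\xi^*_0$. The dimension $m$ is polynomial in $|v|$, and the entries of $W$ are bounded multiples of $1/3$. The orbit
$$\xi^*_{t+1}=(W\xi^*_t)^+$$
stays in $[0,2]^m$ and has one non-zero layer at each time. Its layer-0 coordinate $\xi^*_t(\mathit{rej})$ is 1 if $t=3i$ and $K$ is in $\mathit{rej}$ after $i$ steps, and is 0 otherwise.

**Step 2: linear inequalities that force the orbit.** Let $\kappa$ be the sum of the absolute values of the entries of $W$, rounded up, and let $\lambda=1/(4\kappa)$. For triples $Z=(\xi,\eta,g)$ in the box $[0,2]^m\times[0,2]^m\times[-4\kappa,4\kappa]$, define the linear conditions
$$\begin{aligned}
\mathrm{Start}(Z):&\quad\xi\ge W\xi^*_0,\qquad g\le\eta^\top W\xi^*_0;\\
\mathrm{Step}(Z,Z'):&\quad\xi'\ge W\xi,\qquad\eta\le\mathbf 1+\lambda W^\top\eta',\qquad g=\mathbf 1^\top\xi+\lambda g';\\
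\mathrm{End}(Z):&\quad\eta\le\mathbf 1,\qquad g=\mathbf 1^\top\xi.
\end{aligned}$$

**Lemma 4.** *For every $N\ge1$, there are $Z_1,\dots,Z_N$ in the box satisfying $\mathrm{Start}(Z_1)$, $\mathrm{Step}(Z_t,Z_{t+1})$ for $t<N$, and $\mathrm{End}(Z_N)$. Every such sequence has $\xi_t=\xi^*_t$ for $1\le t\le N$.*

*Proof.* Take such a sequence and put $\xi_0=\xi^*_0$ and $\eta_{N+1}=0$. Consider
$$\begin{aligned}
\Delta_t&=\xi_t^\top(\mathbf 1+\lambda W^\top\eta_{t+1}-\eta_t)+\eta_t^\top(\xi_t-W\xi_{t-1})\\
&=\mathbf 1^\top\xi_t+\lambda\,\eta_{t+1}^\top W\xi_t-\eta_t^\top W\xi_{t-1}.
\end{aligned}$$
The first line is a sum of products of non-negative numbers. The second line telescopes:
$$\sum_{t=1}^N\lambda^{t-1}\Delta_t=g_1-\eta_1^\top W\xi_0\le0.$$
So all those products vanish.

The entries of $\mathbf 1+\lambda W^\top\eta_{t+1}$ lie in $[\frac12,\frac32]$. If $\xi_t(i)>0$, it follows that $\eta_t(i)\ge\frac12$, and therefore $\xi_t(i)=(W\xi_{t-1})(i)$. If $\xi_t(i)=0$, then $(W\xi_{t-1})(i)\le0$. Hence $\xi_t=(W\xi_{t-1})^+$.

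For existence, take $\xi_t=\xi^*_t$. Working backwards from $\eta_{N+1}=0$, let $\eta_t(i)=(\mathbf 1+\lambda W^\top\eta_{t+1})(i)$ if $\xi_t(i)>0$, and $\eta_t(i)=0$ otherwise. Put $g_t=\eta_t^\top W\xi_{t-1}$. These values lie in the box and satisfy the inequalities. The first line gives $\Delta_t=0$, and the second line then gives the equations for $g_t$. ∎

**Step 3: restarting.** Take $k=2^{2^{\mathrm{poly}(|v|)}}$ and $D=\mathrm{lcm}(1,\dots,k)$. For $k\ge7$ we have $D\ge2^k$ [Nair, 1982]. So the polynomial can be chosen to make $D/3$ exceed the time bound for rejection.

Let $\chi_j(n)=[j\text{ divides }n]$. For each $n\ge0$, we have unknowns $Z_n$ in the box and $e_n\in[0,1]$. Write equations as pairs of inequalities. Choose a polynomially bounded integer $M$ such that relaxing any inequality of Step 2 by $M$ makes it true throughout the box. The *conditions at $n$* are:

- $\xi_n(\mathit{rej})\le0$, and $e_n\le\chi_j(n)$ for $j=1,\dots,k$;
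- $\mathrm{Step}(Z_n,Z_{n+1})$, relaxed by $Me_n$;
- $\mathrm{End}(Z_n)$ and $\mathrm{Start}(Z_{n+1})$, relaxed by $M\sum_j(1-\chi_j(n))$.

If $D$ does not divide $n$, then Step is enforced, while End and Start are void. If $D$ divides $n$, then End and Start are enforced, and $e_n=1$ makes Step void. Lemma 4 with $N=D$ now gives two facts. If $v\in L$, the conditions have a $D$-periodic solution. If $v\notin L$, already the conditions at $0,\dots,D$ have no solution.

Rescale each of the $2m+2$ unknowns at $n$ affinely to $[0,1/(2m+2)]$, and add one coordinate to obtain a probability vector $z(n)$. Add the upper bounds of these intervals to the conditions, write constants as multiples of $\sum_iz_i(n)$, and clear denominators. The conditions become
$$\Lambda_\rho(n):=\sum_iE_{\rho i}\,z_i(n)+\sum_iE'_{\rho i}\,z_i(n+1)+\sum_{j=1}^kC_{\rho j}\,\chi_j(n)\ \ge\ 0$$
for rows $\rho=0,\dots,J-1$. The number $J$ and the integer coefficients are bounded by a polynomial in $|v|$ and $k$. Let $Y$ be the least power of two that is at least $4k$ times the largest absolute value of a coefficient.

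**Step 4: the MDP.** We call time $1+nJ+\rho$ *row $\rho$ of lap $n$*. Every non-initial state of $\mathcal H_v$ records the current row. The first step leads to a *register part* with probability $\frac12$, and to each of $k$ *counters* with probability $\frac1{2k}$.

- A state of the register part holds two coordinates $(i,i')$ of $z$, with arbitrary fixed initial values. At the end of a lap, they are replaced by $(i',i'')$, where the policy chooses $i''$.
- Counter $j$ holds the lap number modulo $j$.

Each state also has a bit saying whether $p$ holds, drawn when the state is entered. In the register part and in counter $j$, respectively, it is 1 with probability
$$\frac12+\frac{E_{\rho i}+E'_{\rho i'}}Y\qquad\text{and}\qquad\frac12+\frac{k\,C_{\rho j}\,\chi_j(n)}Y.$$
Every action has a muted variant, which sets this bit to 0 instead.

States are tuples of numbers with exponentially many bits. All probabilities are dyadic numbers with exponentially many bits, computable in exponential space. So the family is succinct.

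Given a policy, let $z(n)$ be the distribution of the first register in lap $n$, conditioned on the register part. The second register then has distribution $z(n+1)$. Consequently,
$$\pi_{1+nJ+\rho}(p)\le\frac12+\frac{\Lambda_\rho(n)}{2Y},$$
with equality if the policy does not mute.

Suppose that $v\in L$. Drawing the registers according to the periodic solution gives $\pi_t(p)\ge\frac12$ from lap 2 on. Muting independently with a suitable time-dependent probability gives exactly $\frac12$. By Lemma 2(a), $\varphi_v$ is steady, and both problems have a positive answer.

Suppose that $v\notin L$ and that some policy has $\liminf_t\pi_t(p)\ge\frac12$. Then $\liminf_n\Lambda_\rho(n)\ge0$ for every row. By compactness, $(z(n),\dots,z(n+D+1))$ converges along some sequence of multiples $n$ of $D$. The limit solves the conditions at $0,\dots,D$, contradicting Step 3.

So for $v\notin L$, Lemma 2(b) shows that every policy satisfying $\varphi_v$ almost surely has $\liminf_t\pi_t(w)<\frac12$, while $\pi_t(w)=\frac12$ infinitely often. Such a policy violates $(w,\frac12,1)$ and has no steady state. ∎

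## D Proof of Theorem 4

**Lemma 5.** *Let $T$ be the hitting time of a target set in a Markov chain with $m$ locations. Let $g\ge1$ be an integer, and let $\Gamma$ be a set of integers that are at least $g$ and pairwise differ by at least $g$. Then*
$$\mathbb P[T\in\Gamma]\le\frac23+\frac{2m}g.$$

*Proof.* Call a location outside the target *sticky* if, with probability at least $\frac12$, the chain started there returns in fewer than $g$ steps without hitting the target. Let $E$ be the event that a sticky location is visited before $T$.

Condition on the time and location of the first such visit, and let $\gamma$ be the conditional probability of $T\in\Gamma$. With probability at least $\frac12$, the chain first returns after $i$ steps, for some $0<i<g$, without hitting the target. By the strong Markov property, we then have $T-i\in\Gamma$ with probability $\gamma$, and this implies $T\notin\Gamma$. Thus $1-\gamma\ge\gamma/2$, so $\mathbb P[E,\ T\in\Gamma]\le\frac23$.

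The expected number of visits to a non-sticky location before time $\min(g,T)$ is at most 2, since each further visit has conditional probability below $\frac12$. If $T\in\Gamma$ and $E$ fails, there are $g$ such visits in total. By Markov's inequality, this has probability at most $2m/g$. ∎

For $n=|v|$, let $k=4\cdot2^{2^n}$. Let $q_1,\dots,q_k$ be the first $k$ primes, and let $D$ be their product. The first step of $\mathcal H_v$ enters one of two parts, each with probability $\frac12$.

- In the first part, an index $j$ is drawn uniformly. The state tracks $t\bmod q_j$ and is labelled $p$ unless this residue is 0.
- The second part starts in an unlabelled state, where the policy may wait. When it leaves, an index $j$ is drawn uniformly, and a cycle is entered at some time $T\ge2$. The state then tracks $(t-T)\bmod q_j$ and is labelled $p$ exactly when this residue is 0.

This family is succinct. Let $\varphi_n$ be the formula of Lemma 2 for $v=1^n$. Choosing $T=D$ gives $\pi_t(p)=\frac12$ for all $t\ge D$, so $\varphi_n$ is steady.

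Now let $\sigma$ be a policy as in the theorem, with $M$ memory elements, and take $\tau$ from Lemma 2(b). Let $\Gamma$ be the set of positive integers divisible by at least $3k/4$ of the primes $q_j$. Write $\mathbb P'$ for $\mathbb P^\tau$ conditioned on the second part, with $T=\infty$ if the policy waits forever.

At a time $t$ divisible by $D$, the first part is unlabelled, and the second is labelled only if $q_j$ divides $T$. Since $j$ is uniform given $T$,
$$\pi^\tau_t(p)\le\frac12-\frac18\,\mathbb P'[T\notin\Gamma].$$
As $\liminf_t\pi^\tau_t(p)\ge0.48$, we obtain $\mathbb P'[T\in\Gamma]\ge0.84>\frac56$.

Two distinct elements of $\Gamma$ share at least $k/2$ prime factors, so they differ by at least $g=2^{k/2}$. Every element is at least $2^{3k/4}\ge g+1$. Consider the chain of Lemma 2(c) from time 1 on, conditioned on the second part. In this chain $T-1$ is a hitting time. Lemma 5, applied to $\Gamma-1$, shows that the chain has at least $g/12$ locations. Therefore
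$$M\cdot2^{2^{\mathrm{poly}(n)}}\ \ge\ \tfrac1{12}\cdot2^{2\cdot2^{2^n}},$$
and $M\ge2^{2^{2^n}}$ for all large $n$. ∎
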